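# Uniform Guarantees for Partial Transport Weights with Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial domain adaptation, source points can be weighted by the marginal of a partial optimal transport plan computed on learned features. The learner then influences which labels it is scored on, through weights that may be discontinuous in its parameters. We ask how much it can overfit in this way. For a polynomial feature class with $D$ parameters and $n$ data points, we show that the attainable weight vectors have $\ell_1$ metric entropy $O(D\log n/\tau)$ at scale $\tau$. As a result, their correlation with label noise is $O(\sqrt{D\log^3 n/m})$, where $m$ is the effective source sample size. This holds simultaneously over features and transport hyperparameters, and it extends to ReLU networks. Linear features attain $\Omega(\sqrt{D\log(m/D)/m})$. We deduce a target loss bound that tolerates label noise. We also prove a uniform law of large numbers for label-dependent costs, which fails if the cap on the weights is replaced by a $\chi^2$ constraint.

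## 1 Introduction

In partial domain adaptation (PDA), the labeled source sample contains classes that do not occur in the unlabeled target sample. Training on these classes harms target accuracy, so PDA methods usually minimize a weighted source loss. Naram et al. (2025) derived such weights from a bound on the target loss. Their algorithm, WARMPOT, solves a partial transport problem between source and target features, and weights each source point by the mass that it sends.

The features are trained on the same labels that enter the weighted loss. A learner therefore has two ways to lower this loss. It can predict the labels better, or it can move the features until the plan drops the points on which it is wrong. With noisy labels, the second is a form of overfitting that is available even to a constant classifier. *How large can it be?*

The feature-based bound of Naram et al. does not measure this effect. It absorbs label noise into a maximum over the realized labels, and two points with equal features and labels at distance one make it vacuous. The usual tools do not apply directly either. The weight of a point depends on all other points. Without regularization, it is discontinuous in the features, which rules out contraction arguments. A union bound over the vertices of the transport polytope fails, since there can be $e^{\Theta(n\log n)}$ of them.

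We show that the effect is nevertheless of parametric size. Two optimal plans differ by a sum of cycles, and the two costs disagree in sign on each of these cycles. If the costs agree on all cycles of length at most $L$, only long cycles can occur. A long cycle uses up many entries of the plan, but changes at most two source weights. The weights thus agree up to $O(1/L)$, even when the plans are far apart.

**Contributions.** We obtain:

- a covering bound for partial transport weights that needs no regularization, margin, norm bound, or assumption on the inputs;
- an upper bound on overfitting through the weights, and a lower bound within a factor $\log n$ of it when $\log(m/D)\asymp\log n$;
- a target loss bound for noisy labels that holds for all features and hyperparameters at once;
- a uniform law of large numbers for the label-dependent weights of WARMPOT, and a proof that the weights of ARPM (Gu et al., 2024) obey no distribution-free law of this kind.

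## 2 Related Work

Cortes et al. (2010) bound the generalization error for a fixed importance weight function. The closest result for transport weights is due to Guo et al. (2026, Thm. 3.1). For weights $u$ chosen without looking at the labels, they bound the effect of label noise by a multiple of $\|u\|_2\sqrt V$, where $V$ is the pseudo-dimension of the loss class. This excludes features trained on those labels. In matching for causal inference, the dependence is avoided by learning the metric on a separate split (Parikh et al., 2022). We are not aware of an earlier uniform bound on the noise fitted by capped transport weights.

El Balghiti et al. (2019) study linear programs with learned costs. Their bounds average over many independent programs, whereas here the whole sample forms one program. One could also try to count the plans that a parametric cost makes optimal. For assignment problems with one linear parameter, Hrubeš and Yehudayoff (2021) give the bounds $2^{\Omega(\log^2 n)}$ and $2^{O(n)}$ on the worst-case count. Our argument does not count plans.

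That long alternating paths must be few is the observation behind the algorithm of Hopcroft and Karp (1973), where it controls the size of a matching. We use it to compare the marginals of optimizers for different costs. Counting sign patterns follows Warren (1968), Goldberg and Jerrum (1995), and Bartlett et al. (2019). Adding a dummy point on each side of a partial transport problem is standard (Caffarelli and McCann, 2010). Stability under replacement of one point, which we use in Appendix F, is classical for assignment problems; see Jacobs et al. (2022) for a related continuum principle.

## 3 Theoretical Results

Section 3.1 fixes the setting. Section 3.2 bounds the complexity of the weights, and Section 3.3 derives a bound on the target loss. Standard tools are collected in Appendix A.

### 3.1 Problem Setup

The source points are $(x_i,y_i)$, $i\le n_s$, and the target inputs are $\tilde x_j$, $j\le n_t$. We write $n=n_s+n_t$. A hypothesis $w=g\circ f\in\mathcal W$ consists of a feature map $f$ and a classifier $g$. The loss $\ell$ takes values in $[0,1]$, and the functions $(x,y)\mapsto\ell(w(x),y)$ form a class of pseudo-dimension at most $V$, where $V\ge1$. The letter $C$ denotes universal constants. Suprema are assumed measurable.

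**Definition 3.1 (Transport weights).** Let $c\in\mathbb R^{n_s\times n_t}$, $\alpha,\beta\in(0,1]$ and $\varepsilon\ge0$. Let $\Pi$ minimize
$$\sum_{i,j}c_{ij}\Pi_{ij}+\varepsilon\sum_{i,j}\Pi_{ij}\log\Pi_{ij}\tag{1}$$
over nonnegative matrices with total mass $\alpha$, row sums $p_i\le1/(\beta n_s)$, and column sums $q_j\le1/n_t$. If $\varepsilon=0$, take the lexicographically smallest minimizer. The *weights* are $u=p/\alpha$.

Thus $u$ is a probability vector with $\|u\|_\infty\le1/m$, where
$$m=\alpha\beta n_s.$$
For $\varepsilon=0$, the value of (1) is the partial Wasserstein term $\mathbb{PW}_\alpha$ of Naram et al. Their implementation uses $\varepsilon>0$. A tie-breaking rule is needed, because a constant feature map makes every plan optimal.

**Definition 3.2 (Type of a cost family).** Let $D,\Delta,K$ be positive integers. A set $\mathcal C$ of cost matrices has *type* $(D,\Delta,K)$ if it is covered by $K$ sets of the form
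$$\Big\{\big(A_{ij}(\theta)+\sqrt{B_{ij}(\theta)}\big)_{ij}:\theta\in\Theta\Big\}.$$
Here $\Theta\subseteq\mathbb R^D$, the $A_{ij}$ and $B_{ij}$ are polynomials of degree at most $\Delta$, and $B_{ij}\ge0$ on $\Theta$. We set $\kappa=\log K+D\log\Delta$.

This covers the Euclidean and the squared Euclidean distance between features, in any feature dimension. Features that are linear in $D$ parameters have $\kappa\le D$. ReLU networks with $D$ parameters and $H$ layers have $\kappa\le CDH\log(nD)$; see Appendix A.

### 3.2 Bounds on the Complexity of the Weights

Let $\mathcal C$ have type $(D,\Delta,K)$. Let $\mathcal U$ be the set of weights obtained as $c\in\mathcal C$, $\alpha$, $\beta$ and $\varepsilon$ all vary.

**Theorem 3.3 (Covering bound).** *For every $\tau\in[1/n,1]$, the set $\mathcal U$ is covered by at most*
$$\exp\Big(C\kappa+\frac{CD\log n}{\tau}\Big)$$
*sets of $\ell_1$ diameter at most $\tau$.*

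The proof is in Appendix B. For capped weights, an $\ell_1$ distance $\tau$ gives a squared $\ell_2$ distance of at most $\tau/m$. With entropy proportional to $1/\tau$, every scale then contributes equally to a chaining bound. This yields our main result.

**Theorem 3.4 (Upper bound on overfitting).** *Fix the inputs and the family $\mathcal C$, and let the labels $Y_1,\dots,Y_{n_s}$ be independent. For $\delta\in(0,1)$, put*
$$M_\delta=D\log^3n+\kappa+V\log n+\log(2/\delta).$$
*With probability at least $1-\delta$, all $u\in\mathcal U$ and $w\in\mathcal W$ satisfy*
$$\Big|\sum_i u_i\big(\ell(w(x_i),Y_i)-\mathbb E\,\ell(w(x_i),Y_i)\big)\Big|\le C\sqrt{\|u\|_\infty M_\delta}\le C\sqrt{M_\delta/m}.$$

The proof is in Appendix C. The features, the classifier and $(\alpha,\beta,\varepsilon)$ may all be selected after seeing the labels. The case $\alpha=1$, $\beta=n_t/n_s$, $\varepsilon=0$ is optimal pair matching with a metric tuned on the outcomes.

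**Theorem 3.5 (Lower bound on overfitting).** *Let $\varepsilon=0$, $n_t=\beta n_s$, $\alpha\beta\le1/4$, and $m=Dk$ for an integer $k\ge32$. Consider the features*
$$f_\theta(x)=x^{(0)}+\sum_{d=1}^D\theta_dx^{(d)}$$
*and the costs $|f_\theta(x_i)-f_\theta(\tilde x_j)|$. There are inputs in $\mathbb R^{D+1}$ for which, with independent uniform labels in $\{0,1\}$,*
$$\mathbb E\inf_\theta\sum_iu_i(\theta)Y_i\le\frac12-\frac1C\sqrt{\frac{D\log(m/D)}m}.$$

The proof is in Appendix D. The sum is the weighted 0–1 loss of the constant classifier $0$, whose true loss is $1/2$. The whole gap therefore comes from the weights. A logarithm is necessary here, in contrast to unweighted averages over a VC class.

Multiplying $x^{(0)}$ and $\theta$ by a small constant leaves the plans unchanged. Hence a bound on the norm of $\theta$ cannot replace the parameter count.

### 3.3 A Generalization Bound for Noisy Labels

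Now let the two samples be independent and drawn i.i.d. from $P$ and $Q$. Write $P_x$ and $Q_x$ for the conditional label distributions, and $L_Q(w)$ for the population target loss.

Following Naram et al., assume that $\ell$ is a metric and that every $g$ is $\gamma$-Lipschitz with respect to $\ell$. Use the cost $c^f_{ij}=\gamma\|f(x_i)-f(\tilde x_j)\|$ with $\varepsilon=0$. Let $\mathbb W_\ell$ be the 1-Wasserstein distance between label distributions, and define
$$\Lambda_f=\tfrac12\max_{i,j}\big(\mathbb W_\ell(P_{x_i},Q_{\tilde x_j})-c^f_{ij}\big)_+.$$

**Corollary 3.6.** *Suppose that the matrices $c^f$ form a family of type $(D,\Delta,K)$ on every sample. With probability at least $1-\delta$, for all $w=g\circ f\in\mathcal W$ and all $\alpha,\beta\in(0,1]$,*
$$\begin{aligned}L_Q(w)\le{}&\sum_i\frac{p_i}\alpha\ell(w(x_i),y_i)+\frac2\alpha\mathbb{PW}_\alpha+\frac12\sum_j\Big|\frac1{n_t}-\frac{q_j}\alpha\Big|+2\Lambda_f\\&+C\sqrt{\frac{M_\delta}{\alpha\beta n_s}}+C\sqrt{\frac{V+\log(2/\delta)}{n_t}}.\end{aligned}$$

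The proof is in Appendix E. The first three terms are those of Naram et al. (2025, Thm. 3.2). In place of $\Lambda_f$, they have $L_f=\min_{g'}\max_{(x,y)}\ell(g'(f(x)),y)$, with the maximum taken over both labeled samples.

The triangle inequality gives $\ell(y_i,\tilde y_j)\le c^f_{ij}+2L_f$. Hence $\Lambda_f$ never exceeds the conditional mean of $L_f$ given the inputs. Moreover, $\Lambda_f=0$ whenever the label distribution is one $\gamma$-Lipschitz function of the features in both domains, however noisy the labels are.

## 4 Consequences for WARMPOT and ARPM

WARMPOT differs from the setting above in two further ways. First, it uses mini-batches. Theorems 3.3 and 3.4 remain valid for weights averaged over any fixed list of batches of common size; see the end of Appendix B.

Second, it uses the joint cost
$$c^w_{ij}=\eta_1\|f(x_i)-f(\tilde x_j)\|+\eta_2\,\ell(y_i,w(\tilde x_j)).\tag{2}$$
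This cost favors source labels that agree with the predictions, so the weighted loss can be optimistic even for a fixed $w$. We therefore compare
$$J_w=\sum_iu_i(c^w)\,\ell(w(x_i),y_i)$$
with its own expectation over the two i.i.d. samples.

**Theorem 4.1 (Label-dependent costs).** *Fix $\alpha,\beta,\varepsilon$, and let $c^w_{ij}$ be a function of $(w,x_i,y_i,\tilde x_j)$. Suppose that the matrices $c^w$ form a family of type $(D,\Delta,K)$ on any $2n_s$ source and $2n_t$ target points. Put*
$$v=\frac1{\alpha^2}\Big(\frac1{\beta^2n_s}+\frac1{n_t}\Big).$$
*For each fixed $w$, we have $|J_w-\mathbb EJ_w|\le C\sqrt{v\log(2/\delta)}$ with probability at least $1-\delta$. Also, with probability at least $1-\delta$,*
$$\sup_{w\in\mathcal W}|J_w-\mathbb EJ_w|\le C(vD\log n)^{1/3}+C\sqrt{v\big(\kappa+V\log n+\log(2/\delta)\big)}.$$

The proof is in Appendix F. The theorem covers (2) for ReLU networks and piecewise polynomial losses. For $\alpha=1$, the label term in (2) may also be a cross-entropy. Its log-partition part is constant in each column, and so does not affect the plan.

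The ARPM weights minimize the 1-Wasserstein distance to the target features over probability vectors satisfying $\sum_i(u_i-1/n_s)^2\le\rho/n_s$. Naram et al. (2025, App. H) observe that replacing this constraint by a cap gives their own weights with $\alpha=1$. The choice of constraint matters even for a single hypothesis.

**Proposition 4.2 (ARPM weights need not concentrate).** *Let $\rho>0$ and $0<s<\rho/(1+\rho)$. There are a fixed hypothesis and a sequence of PDA problems with $n_s=n_t=N\to\infty$ with the following property. The ARPM-weighted source loss equals $0$ with probability at least $1/e-o(1)$, and equals $s+o(1)$ with probability at least $1/e-o(1)$.*

The proof is in Appendix G. One source point can exhaust the $\chi^2$ budget and thereby change all other weights. Under a cap, replacing one point moves no more mass than that point may carry.

## 5 Conclusion

A learned feature map can overfit through partial transport weights, but only at a parametric rate. Up to logarithmic factors, choosing the weights through $D$ parameters costs as much as fitting $D$ parameters to $\alpha\beta n_s$ labels. The bounds become vacuous when $D$ reaches this effective sample size, and Theorem 3.5 shows that this is unavoidable for worst-case inputs.

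Two gaps remain. A factor $\log n$ separates Theorems 3.4 and 3.5, and we have no lower bound that matches the cube root in Theorem 4.1.

## A Preliminaries

We use the inequalities of Hoeffding and McDiarmid (Boucheron et al., 2013), together with the following facts. Throughout, $\sigma$ is a vector of independent uniform signs.

**(F1)** A list of $s$ real polynomials of degree at most $\Delta$ in $D$ variables takes at most $(8e\Delta s)^D$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

**(F2)** A nonnegative flow on a directed graph is a positive combination of simple directed cycles and simple directed paths. The paths run from vertices with positive net outflow to vertices with negative net outflow. Their total weight is half the sum of the absolute net outflows (Ahuja et al., 1993, Thm. 3.5).

**(F3)** Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $V$. On at most $2n$ points, rounding its values down to multiples of $1/n$ produces at most $(2n^2+1)^V$ vectors, by the Sauer–Shelah lemma. The expected uniform deviation of its averages over $k$ i.i.d. points is at most $C\sqrt{V/k}$ (van der Vaart and Wellner, 1996, Secs. 2.6 and 2.14).

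**(F4)** If $t_1,\dots,t_k$ have pairwise Euclidean distances at least $r$ and entries in $[-1,1]$, then $\mathbb E\max_l\langle\sigma,t_l\rangle\ge C^{-1}\min\{r\sqrt{\log k},r^2\}$ (Talagrand, 2014, Ch. 5).

The type of a ReLU class follows from the layerwise argument used by Bartlett et al. (2019). Fix the activation signs on all $n$ inputs in the layers before layer $l$. The at most $nD$ preactivations in layer $l$ are then polynomials of degree at most $l$. By (F1), their signs split the current parameter set into at most $(8eHnD)^D$ parts. Thus we may take $K\le(8eHnD)^{DH}$ and $\Delta=2H$. A piecewise polynomial label term in the cost requires one more split.

**Lemma A.1.** *Let $A,B_1,\dots,B_k$ be polynomials of degree at most $\Delta$. Where all $B_l\ge0$, the sign of $A\pm\sqrt{B_1}\pm\dots\pm\sqrt{B_k}$ is determined by the signs of at most $3^k$ polynomials of degree at most $2^k\Delta$.*

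*Proof.* Consider polynomial expressions in the variables and the roots, counting each root as having degree $\Delta$. An expression of degree $d$ can be written as $g_0+g_1\sqrt{B_k}$, where $g_0$ and $g_1$ do not involve the last root.

The sign of $g_0^2-g_1^2B_k$ compares the absolute values of the two summands. Together with the signs of $g_0$ and $g_1$, it determines the sign of the sum. These three expressions have degree at most $2d$ and involve one root fewer. Repeat this step $k$ times. ∎

## B Proof of Theorem 3.3

The normalized plan $\pi=\Pi/\alpha$ minimizes (1) over nonnegative matrices of total mass one, with row and column sums bounded respectively by
$$a=\min\{1,1/(\alpha\beta n_s)\},\qquad b=\min\{1,1/(\alpha n_t)\}.$$
Its row sums are $u$. We call $\omega=(c,\varepsilon,a,b)$ a *configuration*.

Extend $\pi$ by the slack entries
$$\pi_{i0}=a-u_i,\qquad \pi_{0j}=b-\sum_{i\ge1}\pi_{ij}.$$
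There is no entry $(0,0)$, and the original entries are called *inner*. Feasible plans correspond exactly to nonnegative arrays in which the original rows sum to $a$, the original columns sum to $b$, row $0$ sums to $n_tb-1$, and column $0$ sums to $n_sa-1$.

The entries are the edges of a bipartite graph on the $n+2$ rows and columns. A *cycle* $Z$ is a simple cycle of this graph with alternating signs $\pm1$, viewed as an array. Its row and column sums vanish. It has at least one inner entry, because the slack entries form a forest.

Let $\pi,\pi'$ be the plans of $\omega,\omega'$. Orient an entry from its row to its column where $\pi'-\pi$ is positive, and in the opposite direction where it is negative. Applying (F2) to $|\pi'-\pi|$ gives
$$\pi'-\pi=\sum_kt_kZ_k,\qquad t_k>0,\tag{3}$$
where each $Z_k$ is a cycle or a simple path with alternating signs. Every nonzero entry of $Z_k$ has the sign of the corresponding entry of $\pi'-\pi$. In particular, there is no cancellation in (3).

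For a cycle $Z$ and positive numbers $r_e$ indexed by its inner entries, define
$$T_{Z,r}(\omega)=\sum_{e\text{ inner}}Z_e\big(c_e+\varepsilon(1+\log r_e)\big).$$

**Lemma B.1 (Exchange).** *Let $Z$ be a cycle in (3). Suppose that $r_e$ lies strictly between $\pi_e$ and $\pi'_e$ for every inner entry $e$ of $Z$. Then $T_{Z,r}(\omega)$ and $T_{Z,r}(\omega')$ have different signs in $\{-1,0,1\}$.*

*Proof.* For small $t>0$, the arrays $\pi+tZ$ and $\pi'-tZ$ lie entrywise between $\pi$ and $\pi'$. They are therefore feasible for $\omega$ and $\omega'$, respectively.

Let $\varphi(s)=s\log s$. For small $t$, the number $\pi_e+tZ_e$ lies between $\pi_e$ and $r_e$ on each inner entry of $Z$. Strict convexity gives
$$\varphi(\pi_e+tZ_e)-\varphi(\pi_e)<tZ_e\varphi'(r_e).$$
Optimality of $\pi$ now implies $T_{Z,r}(\omega)\ge0$, with strict inequality if $\varepsilon>0$. In the same way, $T_{Z,r}(\omega')\le0$, with strict inequality if $\varepsilon'>0$.

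If both values vanish, then $\varepsilon=\varepsilon'=0$ and both perturbed plans are optimal. Lexicographic minimality of $\pi$ forces the first nonzero inner entry of $Z$ to be positive. That of $\pi'$ forces it to be negative, a contradiction. ∎

Fix an integer $L\ge8$ and put $\eta=1/(n^2L)$. A *test* is a function $T_{Z,r}$ in which $Z$ has length at most $L$ and every $r_e$ is a multiple of $\eta$ in $(0,1)$.

**Lemma B.2 (Short cycles nearly determine the weights).** *Suppose that every test has the same sign at $\omega$ and $\omega'$, and that $|a-a'|\le\eta$ and $|b-b'|\le\eta$. Then $\|u-u'\|_1\le10/L$.*

*Proof.* Divide the terms of (3) into three groups.

*Paths.* The absolute differences between the row and column sums of $\pi$ and $\pi'$ add up to at most $2n\eta$. By (F2), the paths have total weight at most $n\eta\le1/(2L)$.

*Cycles through an inner entry with $|\pi_e-\pi'_e|\le\eta$.* Since there is no cancellation, their total weight is at most $n_sn_t\eta\le1/(4L)$.

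*All other cycles.* On each inner entry of such a cycle, some multiple of $\eta$ lies strictly between $\pi_e$ and $\pi'_e$. By Lemma B.1 and the agreement of the tests, the cycle is longer than $L$.

Half of its entries are negative. At most one negative entry lies in row $0$, and at most one lies in column $0$. The cycle therefore has at least $L/2-2\ge L/4$ negative inner entries. Summing over this group gives
$$\frac L4\sum_kt_k\le\sum_{e\text{ inner}}(\pi_e-\pi'_e)_+\le1.$$

The three groups together have weight at most $19/(4L)$. Each $Z_k$ has at most two nonzero entries in column $0$. Since $u_i=a-\pi_{i0}$,
$$\|u-u'\|_1\le n_s\eta+2\cdot\frac{19}{4L}\le\frac{10}L.\qquad∎$$

To prove the theorem, take $L=\lceil10/\tau\rceil\le10n$. There are at most $2(n+2)^{L+1}(n^2L)^L\le n^{CL}$ tests.

On each of the $K$ pieces of $\mathcal C$, a test is a polynomial in $(\theta,\varepsilon)$ plus at most $L$ signed square roots. By Lemma A.1 and (F1), the number of sign vectors of the tests is at most
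$$K\big(8e\cdot2^L\Delta\cdot3^Ln^{CL}\big)^{D+1}.$$
Classify configurations by this sign vector and by $\lfloor a/\eta\rfloor$ and $\lfloor b/\eta\rfloor$. There are at most $\exp(C\kappa+CDL\log n)$ classes. By Lemma B.2, the weights in each class have diameter at most $\tau$. ∎

**Subsamples.** Every cycle of a subsample is a cycle of the full graph. The proof of Lemma B.2, with the same $\eta$, therefore gives more: two configurations in one class have weights within $\tau$ on *every* subsample on which they are feasible.

Averaging preserves this bound. With $a,b$ computed from the batch sizes, this proves Theorem 3.3 for averaged mini-batch weights. The first inequality of Theorem 3.4 follows as well, since its proof uses only the covering bound. The second holds when the batches use all source points equally often.

## C Proof of Theorem 3.4

Write $h_i^w=\ell(w(x_i),Y_i)$. Fix $\lambda\in[1/n_s,1]$ and let $\mathcal U_\lambda=\{u\in\mathcal U:\|u\|_\infty\le\lambda\}$. Taking suprema over $u\in\mathcal U_\lambda$ and $w\in\mathcal W$, define
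$$\Xi=\sup\Big|\sum_iu_i(h_i^w-\mathbb Eh_i^w)\Big|,\qquad\Xi^\circ=\sup\Big|\sum_i\sigma_iu_ih_i^w\Big|.$$

**Chaining.** Condition on the labels. Round each $h^w_i$ down to a multiple of $1/n$. This changes $\Xi^\circ$ by at most $1/n$, and by (F3) it leaves at most $(2n^2+1)^V$ loss vectors.

For $0\le k\le k_*=\lfloor\log_2n\rfloor$, apply Theorem 3.3 with $\tau=2^{-k}$. Choose one point of $\mathcal U_\lambda$ from each covering set that meets it. Each $u\in\mathcal U_\lambda$ then has a chosen point $u^k$ with $\|u-u^k\|_1\le2^{-k}$. Put $u^{-1}=0$. The increments satisfy
$$\|u^k-u^{k-1}\|_2^2\le\lambda\|u^k-u^{k-1}\|_1\le3\lambda2^{-k}.$$

At level $k$, there are at most $e^{E_k}$ pairs of an increment and a rounded loss vector, where
$$E_k=C(\kappa+V\log n+2^kD\log n).$$
Fix $t\ge0$. By Hoeffding's inequality, the signed sums of all pairs at level $k$ are bounded in absolute value by $\sqrt{6\lambda2^{-k}(E_k+k+2+t)}$, except with probability $2e^{-k-2-t}$. Hence, with probability at least $1-e^{-t}$,
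$$\Xi^\circ\le\frac3n+\sum_{k=0}^{k_*}\sqrt{6\lambda2^{-k}(E_k+k+2+t)}\le R+C_0\sqrt{\lambda t},\tag{4}$$
where $C_0$ is universal and
$$R=C\sqrt{\lambda(D\log^3n+\kappa+V\log n)}.$$
The term $3/n$ accounts for the rounding and for $u-u^{k_*}$. The term $2^kD\log n$ in $E_k$ contributes equally at each of the $k_*+1$ levels. All other terms give convergent series.

**Symmetrization.** The function $\Phi(s)=\exp\big((s-R)_+^2/(2C_0^2\lambda)\big)$ is convex and nondecreasing. By (4), $\mathbb E\Phi(\Xi^\circ)\le2$.

For independent summands and any such $\Phi$, the symmetrization inequality gives $\mathbb E\Phi(\Xi/2)\le\mathbb E\Phi(\Xi^\circ)$ (van der Vaart and Wellner, 1996, Lemma 2.3.6). By Markov's inequality, with probability at least $1-\delta'$,
$$\Xi\le2R+2C_0\sqrt{2\lambda\log(2/\delta')}.$$

Apply this to every power of two $\lambda\in[1/n_s,1]$, with $\delta'=\delta/(1+\log_2n)$. Each $u\in\mathcal U$ belongs to one of these sets $\mathcal U_\lambda$ with $\lambda\le2\|u\|_\infty$. A union bound completes the proof. ∎

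## D Proof of Theorem 3.5

We first find a set whose translates are well separated. Let $e_1,\dots,e_k$ be independent uniform bits, and put
$$A=\{2l-e_l:1\le l\le k\}\subseteq\{1,\dots,2k\}.$$
For $1\le s\le k$,
$$|A\,\triangle\,(A+2s)|=2s+2\,\#\{l>s:e_l\ne e_{l-s}\}.$$
The count on the right is binomial with parameters $k-s$ and $1/2$. By Hoeffding's inequality, the left side is below $k/2$ with probability at most $e^{-k/8}$. Since $ke^{-k/8}<1$, we can fix $A$ so that the sets $A+t$, $t\in\{0,2,\dots,2k\}$, have pairwise symmetric differences of size at least $k/2$.

For each $d\le D$, take the following inputs, with all unspecified coordinates zero:

- $4k$ source inputs, with $x^{(0)}\in4kd+\{1,\dots,4k\}$;
- $k$ target inputs, with $x^{(0)}\in4kd+A$ and $x^{(d)}=1$.

This uses $4m\le n_s$ sources and $m\le n_t$ targets. Place the other sources at $x^{(0)}=-1$ and the other targets at $x^{(0)}=-2$.

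Let $\theta\in\{0,2,\dots,2k\}^D$. Exactly $m$ entries have zero cost, and they lie in distinct rows and columns. The normalized caps are $a=b=1/m$, so the unique optimal plan puts mass $1/m$ on each of these entries.

Index the sources of group $d$ by $(d,l)$, and write $Y_{d,l}=(1-\sigma_{d,l})/2$. Then
$$\sum_iu_i(\theta)Y_i=\frac12-\frac1{2m}\sum_{d=1}^D\ \sum_{l\in A+\theta_d}\sigma_{d,l}.$$
Each $\theta_d$ can be optimized separately. By (F4) with $r=\sqrt{k/2}$, each inner sum has expected maximum at least $C^{-1}\sqrt{k\log k}$. Substituting $k=m/D$ proves the claim. ∎

## E Proof of Corollary 3.6

Define
$$\mu_i=\mathbb E_{Y\sim P_{x_i}}\ell(w(x_i),Y),\qquad\tilde\mu_j=\mathbb E_{Y\sim Q_{\tilde x_j}}\ell(w(\tilde x_j),Y).$$
The map $y\mapsto\ell(w(\tilde x_j),y)$ is 1-Lipschitz with respect to $\ell$, and $\ell(w(x_i),w(\tilde x_j))\le c^f_{ij}$. Hence
$$\tilde\mu_j\le\mu_i+c^f_{ij}+\mathbb W_\ell(P_{x_i},Q_{\tilde x_j})\le\mu_i+2c^f_{ij}+2\Lambda_f.$$
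As in Naram et al., average this inequality against $\Pi/\alpha$ and use $0\le\tilde\mu_j\le1$ to obtain
$$\frac1{n_t}\sum_j\tilde\mu_j\le\sum_iu_i\mu_i+\frac2\alpha\mathbb{PW}_\alpha+2\Lambda_f+\frac12\sum_j\Big|\frac1{n_t}-\frac{q_j}\alpha\Big|.$$

Given all inputs, the source labels are independent and the family of matrices $c^f$ is fixed. Theorem 3.4, with $\delta/2$, therefore lets us replace $\sum_iu_i\mu_i$ by the weighted source loss at a cost of $C\sqrt{M_\delta/m}$. This holds for all $w,\alpha,\beta$ at once.

For the target term, Jensen's inequality over the unobserved target labels and (F3) give
$$\mathbb E\sup_w\Big(L_Q(w)-\frac1{n_t}\sum_j\tilde\mu_j\Big)\le C\sqrt{V/n_t}.$$
Replacing one target input changes this supremum by at most $1/n_t$. McDiarmid's inequality, with $\delta/2$, completes the proof. ∎

## F Proof of Theorem 4.1

**Bounded differences.** Fix $w$ and replace the $i$th source point. Only row $i$ of the cost changes. The caps do not change, so (3) contains no paths.

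By Lemma B.1, every cycle in (3) passes through row $i$, since otherwise its two values of $T_{Z,r}$ would coincide. Each such cycle has one negative entry in that row. Hence $\sum_kt_k\le a\le1/m$, and $\|u-u'\|_1\le2/m$. The change in the $i$th loss contributes at most another $1/m$, so $J_w$ changes by at most $3/m$.

Likewise, replacing a target point changes $J_w$ by at most $2/(\alpha n_t)$. The squares of these $n$ bounds sum to at most $9v$. McDiarmid's inequality gives the claim for fixed $w$. It also shows that $\sup_w|J_w-\mathbb EJ_w|$ exceeds its mean by at most $C\sqrt{v\log(2/\delta)}$ with probability at least $1-\delta$.

**The mean.** Draw an independent copy of each sample point. For $\sigma\in\{\pm1\}^n$, let $S^\sigma$ use the original point where $\sigma$ equals $1$, and the copy elsewhere. By Jensen's inequality and exchangeability,
$$\mathbb E\sup_w|J_w-\mathbb EJ_w|\le\mathbb E\sup_w|J_w(S^\sigma)-J_w(S^{-\sigma})|.$$
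Condition on the doubled sample. Each difference on the right is odd in $\sigma$, so it has mean zero. By the first step, it is sub-Gaussian with variance proxy at most $Cv$.

Fix $\tau\in[1/n,1]$. Group the hypotheses by their class from Appendix B on the doubled sample, and by their rounded losses on that sample. The logarithm of the number of groups is at most $C(\kappa+V\log n+D\log n/\tau)$.

By the remark on subsamples, two hypotheses in one group satisfy
$$|J_w(S^\sigma)-J_{w'}(S^\sigma)|\le\tau+1/n\le2\tau\qquad\text{for every }\sigma.$$
The maximal inequality for sub-Gaussian variables now bounds the mean by
$$4\tau+C\sqrt{v\big(\kappa+V\log n+D\log n/\tau\big)}.$$
Take $\tau=(vD\log n)^{1/3}$. This is at least $1/n$, because $v\ge4/n$. If it exceeds one, the claim is trivial. ∎

## G Proof of Proposition 4.2

Use the identity feature on $\mathbb R$, the constant classifier $0$, and the 0–1 loss. A source input equals $-1$ with probability $s$, equals $N$ with probability $1/N$, and equals $0$ otherwise. A target input equals $N$ with probability $N^{-1/4}$, and equals $0$ otherwise. The label is $1$ at $-1$ and $0$ elsewhere. Thus class $1$ is absent from the target, and the weighted loss $J$ is the total weight at $-1$.

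With probability tending to one, the fraction of sources at $-1$ is within $N^{-1/4}$ of $s$, and the fraction $h$ of targets at $N$ is at least $N^{-1/4}/2$. We work on this event, with $N$ large. Every feasible weight is then at most $\sqrt{(1+\rho)/N}<h$.

Suppose that at most one source point lies at $N$. Let $r$ be its weight, with $r=0$ if there is none. Integrating the absolute difference of the distribution functions shows that the ARPM objective is
$$J+N(h-r).\tag{5}$$
Each of the next two cases has probability tending to $1/e$.

*No source point lies at $N$.* The fraction of sources at $0$ is $1-s+o(1)>1/(1+\rho)$. Uniform weights on these sources are therefore feasible, so every minimizer of (5) has $J=0$.

*Exactly one source point lies at $N$.* Put $\zeta=\sqrt{\rho(N-1)}/N$. Give this point weight $1/N+\zeta$ and spread the remaining weight evenly. This vector meets the constraint with equality. Comparing any minimizer with it in (5), and using $0\le J\le1$, gives $r\ge\zeta$.

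The other weights of the minimizer thus satisfy
$$\sum(u_i-1/N)^2\le\frac\rho N-\Big(\zeta-\frac1N\Big)^2=O(N^{-3/2}).$$
By the Cauchy–Schwarz inequality, $\sum|u_i-1/N|=O(N^{-1/4})$ over these points. Hence $J=s+O(N^{-1/4})$. ∎
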